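# Two Bayes Optimal Fairness-Accuracy Tradeoffs Determine the Soft Label Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes optimal fairness-accuracy tradeoff can be computed from the joint law of the soft label and the group. We ask how much of that law the tradeoff retains. A tradeoff curve gives the least error at each signed level of disparity. It adds up the contributions of the groups, and one curve cannot separate them. We show that two curves can. For two groups with known class and group priors, the demographic parity and equal opportunity curves determine the soft label distribution of each group, through an explicit formula and with no regularity assumption. They therefore determine every other optimal tradeoff, including that of equalized odds. If the curves are known to accuracy $\epsilon$ and the base rates differ by $\gamma$, the optimal recovery error has order $(\epsilon/\gamma)\operatorname{arsinh}(\gamma/(2\sqrt\epsilon))$. This is of order $\epsilon\log(1/\epsilon)$ for distinct base rates and $\sqrt\epsilon$ for equal ones. For $K$ groups, we show that $K$ standard curves suffice and that no $K-1$ bilinear disparities do.

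## 1 Introduction

Consider features $X$, a label $Y\in\{0,1\}$ and a sensitive attribute $A$. The soft label of an instance is the posterior $C=\Pr(Y=1\mid X,A)$. The Bayes error equals $\mathbb E[\min\{C,1-C\}]$, so it can be estimated from soft labels without the features [2]. Sharma et al. [1] extend this approach to fair classification. From one sample of pairs $(C,A)$ they estimate two optimal tradeoffs, for demographic parity (DP) and for equal opportunity (EOP), and propose them as benchmarks.

We study the converse: **do the tradeoffs determine the soft label distribution that produced them?** Each curve reports only a total error and a difference of two rates, and neither belongs to a single group. Indeed, two distributions can share a DP curve although equalized odds is free under one and forces chance accuracy under the other (Section 5).

We first show that a tradeoff curve is equivalent to a sum of measures, one per group, each transported by an affine map (Lemma 3.2). DP and EOP use different maps, and the mismatch lets us recover every summand (Theorem 4.1). Part of this survives when only the Pareto optimal arcs of the curves are known. If the Bayes classifier favors the same group under both metrics, those arcs reveal the soft labels of the people whose decisions both constraints reverse.

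Curves are only ever known approximately, so we next find the optimal recovery error, uniformly in the gap between the base rates (Theorem 4.3). Finally, we show that the number of curves needed for $K$ groups is exactly $K$ (Theorem 4.5).

**Related Work**: The map from posteriors to optimal fair classifiers is well understood [3, 4, 5], and we use the bilinear disparities and Lagrangian description of Zeng et al. [4]. Wang et al. [6] characterize frontiers through Blackwell's comparison of experiments. Other work compares frontiers across metrics [7], describes their geometry [8, 9], or asks whether they are identified from selectively labeled data [10]. All of these go from the distribution to the frontier. The closest converse we know is the classical fact that a group's own ROC curve and base rate determine its posterior law [11]. That fact requires the groups to be separated already. We know of no earlier recovery result from fairness tradeoffs.

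Two of our techniques have classical sources. Summing along the orbits of a map is the standard approach to iterative functional equations [12] and to Goursat's problem, where a sum of two univariate functions is prescribed on two curves. Equal base rates correspond to the case of tangent curves, studied by Bielecki and Kisyński [13]. The counting step in our lower bound for $K$ groups is Tamari's argument for the Ore condition in amenable group rings (see [15]).

## 2 Notations and Assumptions

The groups are $a\in\{0,\dots,K-1\}$, with $K=2$ outside Sections 3 and 4.3. Write $\pi_{ya}=\Pr(Y=y,A=a)$, $\pi_a=\Pr(A=a)$ and $\pi=\Pr(Y=1)$. The base rate of group $a$ is $b_a=\pi_{1a}/\pi_a$, and $\mathbb E_a$ denotes expectation given $A=a$.

**Assumption 2.1** (Known priors). The priors $\pi_{ya}$ are given, and $\kappa:=\min_{y,a}\pi_{ya}>0$.

Let $\mu$ be the law of $(C,A)$. It may have atoms. Every law with $C\in[0,1]$ occurs, as one sees by taking $X=C$. A tilde marks the quantities of a second law $\tilde\mu$ with the same priors.

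Classifiers are group-aware and may be randomized: $g(x,a)\in[0,1]$ is the probability of predicting $\hat Y=1$. The risk is
$$R(g)=\pi-\mathbb E[(2C-1)g(X,A)].$$
We write $F_\#\sigma$ for the image of a measure $\sigma$ under a map $F$. Constants in $\lesssim$ and $\gtrsim$ depend only on $\kappa$. Proofs are in the Appendix.

## 3 Bayes Optimal Tradeoff Curves

**Definition 3.1.** A *bilinear disparity* [4] is a functional $\Delta_w(g)=\mathbb E[w_A(C)g(X,A)]$, where each $w_a$ is an affine function whose coefficients may depend on the priors. Its *tradeoff curve* and *Pareto frontier* are
$$T_w(\delta)=\min\{R(g):\Delta_w(g)=\delta\},\qquad \bar T_w(\delta)=\min\{R(g):|\Delta_w(g)|\le\delta\}.$$

For two groups, DP has $w_a(c)=(2a-1)/\pi_a$ and EOP has $w_a(c)=(2a-1)c/\pi_{1a}$. Both curves are defined on $[-1,1]$. The Pareto frontier records the arc of the curve between exact fairness and the Bayes error.

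The useful coordinate is the reciprocal margin $Z=1/(2C-1)$. Define the finite measures
$$\sigma_a(B)=\mathbb E\big[\,|2C-1|\;\mathbb I(C\ne\tfrac12,\ Z\in B,\ A=a)\big].$$
They determine $\mu$ away from $C=1/2$, and the priors then determine the remaining atoms. They also satisfy
$$\int \operatorname{sgn}(z)\,\sigma_a(dz)=\pi_{1a}-\pi_{0a}.\tag{1}$$

Since $w_a$ is affine, $w_a(c)/(2c-1)$ is an affine function of $z=1/(2c-1)$. We call it $F_{w,a}(z)$, and set
$$\nu_w=\sum_a (F_{w,a})_\#\sigma_a,\qquad m_w=\mathbb E\big[|w_A(C)|\,\mathbb I(C=\tfrac12)\big].$$

**Lemma 3.2.** Let $L_w(\lambda)=\min_g\{R(g)+\lambda\Delta_w(g)\}$. Then $T_w(\delta)=\sup_\lambda\{L_w(\lambda)-\lambda\delta\}$, and
$$L_w(\lambda)=\tfrac12+\tfrac\lambda2\,\mathbb E[w_A(C)]-\tfrac12\,\mathbb E\big|2C-1-\lambda w_A(C)\big|.\tag{2}$$
Given the priors, $T_w$ and $(\nu_w,m_w)$ determine each other. Moreover, $L_w$ on an interval $(0,\Lambda)$ determines $\nu_w$ on $(1/\Lambda,\infty)$.

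The measure $\nu_w$ has a direct meaning. At a multiplier $\lambda>0$, it is optimal to reverse the Bayes decision where $\lambda F_{w,A}(Z)>1$. Doing so raises the risk by $\nu_w((1/\lambda,\infty))$.

## 4 Recovering Soft Labels Using Tradeoff Curves

### 4.1 Exact Recovery for Two Groups

The affine maps of DP and EOP are, respectively,
$$F_a(z)=\frac{(2a-1)z}{\pi_a},\qquad G_a(z)=\frac{(2a-1)(z+1)}{2\pi_{1a}}.$$
Put $\bar a=1-a$. The EOP curve confounds each soft label of group $a$ with one of group $\bar a$. The DP curve confounds that one with another soft label of group $a$. The round trip is
$$\Psi_a=F_a^{-1}\circ F_{\bar a}\circ G_{\bar a}^{-1}\circ G_a,\qquad \Psi_a(z)=\frac{b_{\bar a}}{b_a}(z+1)+\frac{\pi_a}{\pi_{\bar a}}.$$
This map is never the identity. If $b_0=b_1$, it is a nontrivial translation. Otherwise its only fixed point is $z_a^*=\pi/(b_a-\pi)$, which corresponds to $c=b_a/(2\pi)$. Conditions involving $z_a^*$ are void when $b_0=b_1$.

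**Theorem 4.1** (Recovery from DP and EOP). Under Assumption 2.1, the following hold.

1. Uniqueness: $T_{\rm DP}$ and $T_{\rm EOP}$ determine $\mu$.
2. Inversion: For every compact interval $B$ not containing $z_a^*$,
$$\sigma_a(B)=\sum_{n\ge0}\Big[\nu_{\rm EOP}\big(G_a\Psi_a^{n}B\big)-\nu_{\rm DP}\big(F_a\Psi_a^{n+1}B\big)\Big].$$
3. Pareto frontiers: Consider laws under which every Bayes classifier has $\Delta_{\rm DP}>0$ and $\Delta_{\rm EOP}>0$. Let $-\lambda_{\rm DP}$ and $-\lambda_{\rm EOP}$ be the slopes of the two Pareto frontiers at $0$, and let
$$I_a=\{z:\lambda_{\rm DP}F_a(z)>1,\ \lambda_{\rm EOP}G_a(z)>1\}.$$
Among these laws, the two Pareto frontiers determine $\sigma_a$ on $I_a\setminus\{z_a^*\}$.

The attainable group-wise confusion matrices depend only on $\mu$. By Part 1, the two curves therefore fix the optimal tradeoff between any two functions of those matrices. This covers equalized odds, predictive parity and cost-sensitive risks.

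**Remark 4.2.** On $I_a$, the optimal exactly fair classifiers for DP and for EOP both reverse the Bayes decision. Part 3 recovers the soft labels of these people group by group, apart from one possible atom. In particular, it separates those who lose a positive decision from those who gain one.

### 4.2 Recovery from Approximate Curves

We call two curves *$\epsilon$-close* if every point of either graph is within $\epsilon$, in both coordinates, of a point on or above the other graph. This allows errors in the disparity as well as in the risk, as occur for the estimators of [1]. It is weaker than $\sup_\delta|T(\delta)-\tilde T(\delta)|\le\epsilon$.

We compare laws through their group-wise cost-sensitive Bayes risks:
$$\beta_a(\alpha)=\mathbb E_a\min\{(1-\alpha)C,\ \alpha(1-C)\},\qquad d(\mu,\tilde\mu)=\max_a\sup_{\alpha\in[0,1]}|\beta_a(\alpha)-\tilde\beta_a(\alpha)|.$$
The Bayes error within group $a$ is $2\beta_a(1/2)$. Let $E(\delta)$ be the equalized odds frontier: the least risk when the true positive rates and the false positive rates each differ by at most $\delta$. Finally, put $\gamma=|b_1-b_0|$ and
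$$\omega_\gamma(\epsilon)=\frac{2\epsilon}{\gamma}\operatorname{arsinh}\frac{\gamma}{2\sqrt\epsilon},\qquad \omega_0(\epsilon)=\sqrt\epsilon.$$

**Theorem 4.3** (Optimal stability). For all priors satisfying Assumption 2.1 and all $0<\epsilon\le1$, the following hold.

1. Upper bound: If the DP curves of $\mu$ and $\tilde\mu$ are $\epsilon$-close, and so are their EOP curves, then $d(\mu,\tilde\mu)\lesssim\omega_\gamma(\epsilon)$.
2. Lower bound: There are laws with $T_{\rm DP}=\tilde T_{\rm DP}$ and $\sup_\delta|T_{\rm EOP}(\delta)-\tilde T_{\rm EOP}(\delta)|\le\epsilon$ such that, in both groups,
$$|\beta_a(1/2)-\tilde\beta_a(1/2)|\gtrsim\omega_\gamma(\epsilon).$$
3. Equalized odds: Under the hypothesis of Part 1, $\sup_{\delta\ge0}|E(\delta)-\tilde E(\delta)|\lesssim\omega_\gamma(\epsilon)$. When $\gamma=0$, the laws in Part 2 can be chosen with $|E(0)-\tilde E(0)|\gtrsim\sqrt\epsilon$.

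For fixed $\gamma>0$, we have $\omega_\gamma(\epsilon)\sim(\epsilon/\gamma)\log(1/\epsilon)$. The transition to $\sqrt\epsilon$ occurs at $\gamma\approx\sqrt\epsilon$. Unequal base rates, which put fairness criteria in conflict, thus make recovery more stable. By Part 2, the worst error already occurs in deciding how the Bayes error is divided between the groups.

**Remark 4.4.** Suppose some method, with any form of supervision, estimates both curves to accuracy $\epsilon\le1/2$. Choose any law with the given priors whose curves are $\epsilon$-close to the estimates. Its group-wise cost-sensitive Bayes risks and its equalized odds frontier are then correct to $O(\omega_\gamma(2\epsilon))$.

### 4.3 Recovery for Many Groups

With $K$ groups, it is common to compare each group with the population [16]:
$$\Delta_j(g)=\Pr(\hat Y=1\mid A=j)-\Pr(\hat Y=1),\qquad j=0,\dots,K-1.\tag{3}$$
The EOP version also conditions both probabilities on $Y=1$.

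**Theorem 4.5** (Number of curves). Under Assumption 2.1, the following hold.

1. Sufficiency: For $K\ge3$, the $K$ tradeoff curves of (3) determine $\mu$. So do the $K$ curves of its EOP version.
2. Necessity: Let $K\ge2$, and fix any $K-1$ bilinear disparities. Suppose that under $\mu$, the soft label of every group has a density bounded away from zero near $1/2$. Then some $\tilde\mu\ne\mu$ has the same priors and the same $K-1$ curves. The difference $\tilde\mu-\mu$ can be taken to have smooth, bounded densities.

Together with Theorem 4.1, this shows that the least number of curves is $K$ for every $K\ge2$. Two groups are exceptional only in needing two different metrics, because the two disparities in (3) are then proportional.

## 5 Examples

**One curve, or two Pareto frontiers, do not determine the whole law.** Let all $\pi_{ya}=1/4$.

- Under $\mu$, the soft label is uniform on $\{0,1\}$ in group 1 and equals $1/2$ in group 0.
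- Under $\tilde\mu$, it takes the values $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$ in both groups.

Both laws have $\nu_{\rm DP}=\frac14(\delta_2+\delta_{-2})$ and $m_{\rm DP}=1$, so their DP curves agree. Both EOP Pareto frontiers are constant at the Bayes error $1/4$, attained by $\mathbb I(C\ge1/2)$. By symmetry, $\tilde E(0)=1/4$. However, $E(0)=1/2$, because under $\mu$ group 0 forces the true and false positive rates to coincide.

**The priors are needed.** If $C\equiv1/2$, both curves are constant at $1/2$ whatever the group proportions are.

## 6 Conclusion

Given the priors, the optimal DP and EOP curves carry all the information in the soft label distribution of two groups. Recovery loses a logarithmic factor when the base rates differ and a square root when they agree. For $K$ groups, exactly $K$ curves are needed.

Our results concern binary labels and group-aware classifiers, and full recovery uses the signed curves. We leave open the optimal stability for $K\ge3$ and the corresponding questions for group-blind classifiers.

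## A Helper Results

**Lemma A.1.** Let $\Psi$ be an increasing affine map of $\mathbb R$, and let $B$ be a compact interval containing no fixed point of $\Psi$. For every finite measure $\sigma$, we have $\sigma(\Psi^nB)\to0$ as $n\to\pm\infty$.

*Proof.* In each direction, the orbit of a point that is not fixed tends to infinity or to the fixed point. So every point lies in only finitely many of the sets $\Psi^nB$. Apply dominated convergence. ∎

**Lemma A.2.** Let $0<\epsilon\le1$ and $0\le\gamma\le1$. Write $\omega=\omega_\gamma(\epsilon)$, and let $\theta>0$ solve $\theta(\theta+\gamma)=\epsilon$. Then
$$\omega=\epsilon\int_\theta^\infty\frac{du}{u(u+\gamma)},\qquad \frac\epsilon2\le\theta\le\omega\le\sqrt\epsilon,\qquad \omega\ge\epsilon\log\Big(1+\frac1{\sqrt\epsilon}\Big).$$
For $\gamma>0$, the first expression equals $(\epsilon/\gamma)\log(1+\gamma/\theta)$.

*Proof.* The identity is immediate for $\gamma=0$. For $\gamma>0$, integrate and use $1+\gamma/\theta=(\theta+\gamma)^2/\epsilon$ and $\theta+\gamma=(\gamma+\sqrt{\gamma^2+4\epsilon})/2$.

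Since $\theta\le\sqrt\epsilon\le1$, we have $\theta=\epsilon/(\theta+\gamma)\ge\epsilon/2$. Bounding the integrand below by $(u+\gamma)^{-2}$ and by $1/(u(u+1))$ gives the two lower bounds on $\omega$. The upper bound follows from $\operatorname{arsinh}t\le t$. ∎

The invertible affine maps of $\mathbb R$ form a solvable, hence amenable, discrete group. Følner's criterion [14] for this group gives the following.

**Lemma A.3.** For every finite set $\mathcal F$ of invertible affine maps and every $t>1$, there is a nonempty finite set $\Omega$ of such maps with $|\{F\circ\phi:F\in\mathcal F,\ \phi\in\Omega\}|<t|\Omega|$.

## B Proofs for Section 3

**Proof of Lemma 3.2.** The classifiers form a weak-* compact convex set, so the attainable pairs $(\Delta_w(g),R(g))$ form a compact convex set. Hence $T_w$ is convex and lower semicontinuous. Since $L_w(\lambda)=\min_\delta\{T_w(\delta)+\lambda\delta\}$, convex duality gives the formula for $T_w$.

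Pointwise minimization gives $L_w(\lambda)=\pi-\mathbb E(2C-1-\lambda w_A(C))_+$. Writing $t_+=(t+|t|)/2$ yields (2), in which $\mathbb E[w_A(C)]$ depends only on the priors. By the definition of $\nu_w$,
$$\mathbb E|2C-1-\lambda w_A(C)|=\int|1-\lambda u|\,\nu_w(du)+m_w|\lambda|.$$
So $(\nu_w,m_w)$ determines $L_w$. Conversely, in the sense of distributions,
$$-L_w''=\int_{u\ne0}|u|\,\delta_{1/u}\,\nu_w(du)+m_w\delta_0.$$
This recovers $m_w$ and the restriction of $\nu_w$ to $u\ne0$, and it proves the local claim. The total mass of $\nu_w$ is $1-2L_w(0)$, which gives its atom at $0$. ∎

## C Proofs for Section 4

**Proof Sketch**:

- **Exact recovery**: Subtracting the two curves in suitable coordinates eliminates one group. What remains telescopes along the orbits of $\Psi_a$.
- **Stability**: Each step along an orbit costs $O(\epsilon)$, and $O(\omega_\gamma(\epsilon)/\epsilon)$ steps suffice. The lower bound uses a perturbation that accumulates error at every step.
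- **Many groups**: The maps for (3) are dilations in a common coordinate, so a multiplicative Fourier transform separates the groups. With $K-1$ curves, Lemma A.3 produces a linear system with more unknowns than equations.

### Proof of Theorem 4.1

We begin with Part 2, from which Part 1 follows.

(2) **Inversion**: Since $F_{\bar a}^{-1}F_a\Psi_a=G_{\bar a}^{-1}G_a$, every Borel set $B$ satisfies
$$\nu_{\rm EOP}(G_aB)=\sigma_a(B)+\sigma_{\bar a}(G_{\bar a}^{-1}G_aB),$$
$$\nu_{\rm DP}(F_a\Psi_aB)=\sigma_a(\Psi_aB)+\sigma_{\bar a}(G_{\bar a}^{-1}G_aB).$$
Subtracting gives
$$\sigma_a(B)-\sigma_a(\Psi_aB)=\nu_{\rm EOP}(G_aB)-\nu_{\rm DP}(F_a\Psi_aB).\tag{4}$$
Apply (4) to the sets $\Psi_a^nB$, sum over $n\ge0$, and use Lemma A.1.

(1) **Uniqueness**: By Lemma 3.2 and Part 2, the curves determine $\sigma_a$ away from $z_a^*$. Since $z_a^*\ne0$, equation (1) determines the atom at $z_a^*$. The measures $\sigma_a$ and the priors determine $\mu$.

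(3) **Pareto frontiers**: Fix either metric $w$. By hypothesis, the smallest minimizer $\delta_w$ of $T_w$ is positive. The frontier $\bar T_w$ equals $T_w$ on $[0,\delta_w]$ and is constant afterwards. Also $0<\lambda_w<\infty$, by convexity and because $0$ is interior to $[-1,1]$.

For $0<\lambda<\lambda_w$, the convex function $T_w(\delta)+\lambda\delta$ has negative right derivative at $0$ and increases after $\delta_w$. Hence
$$L_w(\lambda)=\min_{\delta\ge0}\{\bar T_w(\delta)+\lambda\delta\}.$$
By Lemma 3.2, the frontier determines $\nu_w$ on $(1/\lambda_w,\infty)$. So the right side of (4) is known whenever $B$ and $\Psi_aB$ both lie in $I_a$.

The set $I_a$ is a half-line. Let $B\subset I_a$ be a compact interval avoiding $z_a^*$. The component of $\mathbb R\setminus\{z_a^*\}$ containing $B$ is invariant under $\Psi_a$, and $\Psi_a(z)-z$ has constant sign on it. Therefore either all forward or all backward iterates of $B$ move toward the unbounded end of $I_a$, and so remain in $I_a$. Summing (4) over those iterates and using Lemma A.1 determines $\sigma_a(B)$. ∎

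### Proof of Theorem 4.3

Let $\theta$ and $\omega$ be as in Lemma A.2. Exchanging the groups only reflects the curves, so assume $b_1\ge b_0$. Define
$$V_a=(2a-1)\pi_a(2C-1),\qquad H_a(p,q)=(\mathbb E_a-\tilde{\mathbb E}_a)\,|pV_a-q|.$$
The function $H_a$ is continuous, is 2-Lipschitz in $q$, and satisfies $H_a(tv)=|t|H_a(v)$. It vanishes when $|q|\ge\pi_a|p|$, since $pV_a-q$ then has constant sign and the two laws have equal means.

The function $\min\{(1-\alpha)c,\alpha(1-c)\}+\frac12|c-\alpha|$ is affine in $c$. Hence
$$|\beta_a(\alpha)-\tilde\beta_a(\alpha)|=\frac{|H_a(1,x)|}{4\pi_a},\qquad x=(2a-1)\pi_a(2\alpha-1).\tag{5}$$
Substituting the DP and EOP weights in (2) gives, for all real $x$ and $\ell$,
$$2(\tilde L_{\rm DP}-L_{\rm DP})(x)=H_1(1,x)+H_0(1,x),\tag{6}$$
$$2(\tilde L_{\rm EOP}-L_{\rm EOP})(2\ell)=H_1\Big(1-\frac{\ell}{\pi_{11}},\frac\ell{b_1}\Big)+H_0\Big(1+\frac{\ell}{\pi_{10}},\frac\ell{b_0}\Big).\tag{7}$$

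(1) **Upper bound**:

*Step 1: approximate invariance.* Put
$$r=b_1/b_0\ge1,\qquad \tau=1/\pi_1+r/\pi_0,\qquad M(p,q)=(p+\tau q,\ rq).$$
Both $M$ and $M^{-1}$ have norm $\lesssim1$. The two arguments in (7) are $v$ and $Mv$, where $v$ ranges over the line $p+q/\pi_1=1$.

Closeness of the curves implies $|L_w(\lambda)-\tilde L_w(\lambda)|\le\epsilon(1+|\lambda|)$ for both metrics. By homogeneity and continuity, (6) and (7) then give, for every $v\in\mathbb R^2$,
$$|H_1(v)+H_0(v)|\lesssim\epsilon\|v\|,\qquad |H_1(v)+H_0(Mv)|\lesssim\epsilon\|v\|.$$
Let $\pi_*=\min_a\pi_a$ and $N=\{(p,q):|q|\ge\pi_*|p|\}$. One of $H_0,H_1$ vanishes on $N$. Consequently
$$|H_1(M^{\pm1}v)-H_1(v)|\lesssim\epsilon\|v\|\ \text{ for all }v,\qquad |H_1(v)|\lesssim\epsilon\|v\|\ \text{ for }v\in N.\tag{8}$$

*Step 2: orbits cannot jump over $N$.* Let $U=\{(p,q):0<p\le1,\ |q|<\pi_*p\}$, and take $(p,q)\in U$.

- If $q<0$, let $(p',q')=M(p,q)$. Since $p>|q|/\pi_1$, we have $p>p'>-|q'|/\pi_0$.
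- If $q>0$, let $(p',q')=M^{-1}(p,q)=(p-\tau q/r,\ q/r)$. Since $p>q/\pi_0$, we have $p>p'>-q'/\pi_1$.

In both cases $(p',q')\in U\cup N$, its norm is $\lesssim1$, and $q'$ has the sign of $q$.

*Step 3: the number of steps.* Let $S_n=1+r+\dots+r^{n-1}$, so that $M^n(p,q)=(p+\tau S_nq,\ r^nq)$. Let $n_*$ be the least $n$ with $\tau S_n\theta\ge1$. If $\gamma>0$, then $r-1\le\gamma/\kappa$, $\log r\ge\gamma$ and $\tau\ge1$. Hence
$$n_*\le1+\frac{\log\big(1+(r-1)/(\tau\theta)\big)}{\log r}\le1+\frac{\log(1+\gamma/\theta)}{\kappa\gamma}=1+\frac{\omega}{\kappa\epsilon}.$$
If $\gamma=0$, then $n_*\le1+1/\theta=1+\omega/\epsilon$. In either case $(n_*+1)\epsilon\lesssim\omega$.

*Step 4: bounding $H_1(1,x)$.* For $|x|\ge1$ this quantity vanishes. For $\pi_*\le|x|\le1$, its modulus is $\lesssim\epsilon$ by (8).

Suppose $-\pi_*<x\le-\theta$. The first coordinate of $M^{n_*}(1,x)$ is at most $0$. By Step 2, the orbit stays in $U$ until it enters $N$, and it enters within $n_*$ steps. Summing (8) along it gives $|H_1(1,x)|\lesssim\omega$. This bound now holds for all $x\le-\theta$. By the Lipschitz property and $\theta\le\omega$, it holds for all $x\le0$.

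Suppose $0<x<\pi_*$, and let $(p_n,q_n)=M^{-n}(1,x)$. If this orbit enters $N$ within $n_*$ steps, argue as before. Otherwise it stays in $U$, so $p_{n_*}=1-\tau S_{n_*}q_{n_*}>0$ and hence $0<q_{n_*}<\theta$. Then
$$|H_1(p_{n_*},q_{n_*})|\le p_{n_*}|H_1(1,0)|+2\theta\lesssim\omega,$$
and summing (8) again gives $|H_1(1,x)|\lesssim\omega$.

By (6), the same bound holds for $H_0(1,x)$ on $[-1,1]$. Equation (5) completes the proof of Part 1.

(2) **Lower bound**: Put $\rho=\kappa/4$. By Lemma A.2, there is $\epsilon_0>0$, depending only on $\kappa$, such that $\theta<\rho$ and $\epsilon/\rho\le\omega/2$ whenever $\epsilon\le\epsilon_0$. For larger $\epsilon$, the pair built for $\epsilon_0$ suffices, because $\omega_\gamma(\epsilon)\le1$ and $\omega_\gamma(\epsilon_0)\ge\epsilon_0/2$. So assume $\epsilon\le\epsilon_0$, and define
$$f(x)=\epsilon\int_{\max\{|x|,\theta\}}^{\rho}\frac{du}{u(u+\gamma)}\quad\text{for }|x|\le\rho,\qquad f(x)=0\quad\text{otherwise}.$$
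Then
$$f(0)\ge\omega-\frac\epsilon\rho\ge\frac\omega2,\qquad 0\le f(x)\le\frac{\epsilon}{|x|},\qquad |f'(x)|\le\frac{\epsilon}{|x|(|x|+\gamma)}\ \text{ a.e.}\tag{9}$$

As $|x|$ grows, $|f'(x)|$ jumps from $0$ to $1$ at $\theta$ and then decreases to $0$. So $f''$ is an even signed measure with total mass $0$ and total variation $4$. Write $f''=2(Q_+-Q_-)$, where $Q_\pm$ are symmetric probability measures on $[-\rho,\rho]$. Integrating by parts gives
$$\int|u-x|\,(Q_+-Q_-)(du)=f(x).$$

Fix $0<s\le\kappa$, and define $\mu$ as follows.

- In group 1, with probability $s$ draw $V_1\sim Q_+$, and with probability $s$ set $C=1/2$. Put masses $b_1-s$ at $C=1$ and $1-b_1-s$ at $C=0$.
- In group 0, with probability $s$ draw $V_0\sim Q_-$. Put masses $b_0-s/2$ at $C=1$ and $1-b_0-s/2$ at $C=0$.

Define $\tilde\mu$ by exchanging $Q_+$ and $Q_-$. Both laws have the prescribed priors, and
$$H_1(1,x)=sf(x)=-H_0(1,x).$$
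By (6), their DP curves coincide. By (5) and (9), $|\beta_a(1/2)-\tilde\beta_a(1/2)|\ge s\omega/8$.

It remains to bound (7). Let $(p_a,q_a)$ be the argument of $H_a$ there. Both terms vanish unless $|q_a|<\rho|p_a|$ for some $a$. That inequality implies $|\ell|<\rho(1+|\ell|/\kappa)$, and so $|\ell|<\kappa/3$.

For such $\ell$, we have $p_a\in[2/3,4/3]$. The numbers $x_a=q_a/p_a=\ell/(b_ap_a)$ have the same sign, and
$$|x_a|\ge\tfrac34|\ell|,\qquad |p_1-p_0|\lesssim|\ell|,\qquad |x_1-x_0|\lesssim|\ell|(\gamma+|\ell|).$$
By (9), the right side of (7) has modulus
$$s\,|p_1f(x_1)-p_0f(x_0)|\le sp_1|f(x_1)-f(x_0)|+s|p_1-p_0|f(x_0)\lesssim s\epsilon.$$
Choose $s$, depending only on $\kappa$, so that $\sup_\lambda|L_{\rm EOP}-\tilde L_{\rm EOP}|\le\epsilon$. Lemma 3.2 then gives $\sup_\delta|T_{\rm EOP}-\tilde T_{\rm EOP}|\le\epsilon$.

(3) **Equalized odds**: Put $d=d(\mu,\tilde\mu)$. We show that $|E(\delta)-\tilde E(\delta)|\le d/\kappa$, so that Part 1 applies.

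Describe a classifier on group $a$ by $u_a=\mathrm{TPR}_a+\mathrm{FPR}_a$ and $y_a=\mathrm{TPR}_a-\mathrm{FPR}_a$. By convexity and the symmetry $g\mapsto1-g$, the attainable region has the form
$$\{(u,y):0\le u\le2,\ -W_a(2-u)\le y\le W_a(u)\}.$$
Here $W_a$ is concave and $0\le W_a(u)\le\min\{u,2-u\}$, so its slopes lie in $[-1,1]$. Therefore
$$W_a(u)=\min_{|t|\le1}\Big\{tu+\mathbb E_a\Big(\frac{(1-t)C}{b_a}-\frac{(1+t)(1-C)}{1-b_a}\Big)_+\Big\}.\tag{10}$$
The expectation equals $k\,\mathbb E_a(C-\alpha)_+$, where $0<k\le2/\kappa$ and $\alpha\in[0,1]$ depend only on $t$ and $b_a$. Since $\mathbb E_a(C-\alpha)_+=(1-\alpha)b_a-\beta_a(\alpha)$, we get $|W_a-\tilde W_a|\le2d/\kappa$.

Take a feasible classifier under $\mu$. Keep each $u_a$, and replace $y_a$ by $\operatorname{sgn}(y_a)(|y_a|-2d/\kappa)_+$. The new points are attainable under $\tilde\mu$. The equalized odds constraint reads $|u_1-u_0|+|y_1-y_0|\le2\delta$, and it is preserved because the replacement is 1-Lipschitz. Each rate, and hence the risk, changes by at most $d/\kappa$. Exchanging the two laws proves the claim.

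Now let $\gamma=0$, and take either law from Part 2. After their common mass on $\{0,1\}$ is removed, each group has two components of weight $s$ and mean $1/2$. Group 1 has its $Q$-component and the point mass at $1/2$. Group 0 has the uniform law on $\{0,1\}$ and its own $Q$-component.

Comparing the components in this order gives $\mathbb E_1\varphi(C)\le\mathbb E_0\varphi(C)$ for every convex $\varphi$. By (10), $W_1\le W_0$, so the rates attainable in both groups are exactly those attainable in group 1. Since $\pi=b_1$, it follows that $E(0)=2\beta_1(1/2)$ under each law. Part 2 now gives $|E(0)-\tilde E(0)|\gtrsim\sqrt\epsilon$. ∎

### Proof of Theorem 4.5

(1) **Sufficiency**: For DP, let $q_j=\pi_j$ and $\psi(z)=z$. For EOP, let $q_j=\pi_{1j}/\pi$ and $\psi(z)=(z+1)/(2\pi)$. Put $k_j=1/q_j-1>0$. The affine maps of the $j$th disparity are
$$F_{j,j}=k_j\psi,\qquad F_{j,a}=-\psi\quad(a\ne j).$$
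Suppose two laws have the same $K$ curves, and put $\xi_a=\sigma_a-\tilde\sigma_a$. By Lemma 3.2, $\sum_a(F_{j,a})_\#\xi_a=0$ for every $j$.

For $e\in\{0,1\}$ and $s\in\mathbb R$, let $\chi(u)=\operatorname{sgn}(u)^e|u|^{is}$ for $u\neq0$, and let $\chi(0)=0$. Put $t_a=\int\chi\circ\psi\,d\xi_a$ and $t=\sum_at_a$. Integrating $u\mapsto\chi(-u)$ against the $j$th identity gives
$$d_jt_j=t,\qquad\text{where } d_j=1-\chi(-k_j).$$
Since $K\ge3$, at most one $k_j$ equals $1$. So outside a countable set of $s$, at most one $d_j$ vanishes. For such $s$ there are two cases.

- If $d_j=0$ for one $j$, then $t=0$. All other $t_a$ vanish, and hence so does $t_j$.
- If no $d_j$ vanishes, then $t=t\sum_j1/d_j$. Since $|\chi(-k_j)|=1$, each $1/d_j$ has real part $1/2$. The sum has real part $K/2\ne1$, so $t=0$ and every $t_a=0$.

By continuity, $t_a=0$ for all $s$ and both values of $e$. Uniqueness of the Fourier transform on $\mathbb R\setminus\{0\}\cong\{\pm1\}\times\mathbb R$ shows that $\xi_a$ is concentrated on $\{\psi=0\}$.

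For DP this is the point $z=0$, which has no mass because $|Z|\ge1$. For EOP it is $z=-1$, where (1) forces the mass of $\xi_a$ to vanish. Thus $\mu=\tilde\mu$.

(2) **Necessity**: Let $F_{j,a}$, for $1\le j\le K-1$, be the affine maps of the given disparities. Let $\mathcal F$ be the set of nonconstant ones. By Lemma A.3, choose $\Omega$ so that $\Omega^+=\{F\circ\phi:F\in\mathcal F,\ \phi\in\Omega\}$ satisfies
$$(K-1)|\Omega^+|<K|\Omega|.$$
Introduce a real unknown $x_{a,\phi}$ for each group $a$ and each $\phi\in\Omega$. For each $j$ and each $\Phi\in\Omega^+$, impose
$$\sum_{(a,\phi):\ F_{j,a}\circ\phi=\Phi}x_{a,\phi}=0.\tag{11}$$
There are fewer equations than unknowns, so a nonzero solution exists.

Let the densities of $\mu$ be bounded away from zero on $|2c-1|<1/z_0$, where $z_0>1$. Distinct affine maps agree at no more than one point, and $|\phi(z)|\to\infty$ as $z\to\infty$. So there is a bounded open interval $J$ whose images $\phi(J)$, for $\phi\in\Omega$, are disjoint and lie in $\{|z|>z_0\}$.

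Take a nonzero $\varphi\in C_c^\infty(J)$, and let $\zeta(dz)=\varphi''(z)\,dz$. Every affine function has integral zero against $\zeta$. Define
$$\xi_a=\sum_{\phi\in\Omega}x_{a,\phi}\,\phi_\#\zeta.$$
The supports are disjoint, so some $\xi_a$ is nonzero. The functions $1$, $\operatorname{sgn}(z)$ and $|z|$ are affine on each $\phi(J)$. Therefore
$$\int d\xi_a=\int\operatorname{sgn}(z)\,d\xi_a=\int|z|\,d\xi_a=0.\tag{12}$$
Moreover, $\sum_a(F_{j,a})_\#\xi_a=0$ for every $j$. The terms with nonconstant maps cancel by (11), and those with constant maps vanish by (12).

Form $\tilde\mu$ by adding to the part of $\mu$ on $\{A=a\}$ the image of $t|z|\,\xi_a(dz)$ under $z\mapsto(1+1/z)/2$. This perturbation has a smooth density with compact support in $0<|2c-1|<1/z_0$. So $\tilde\mu$ is nonnegative for small $t>0$.

By (12), the mass of each group and its integral of $2c-1$ are unchanged. Hence $\tilde\mu$ is a probability law with the same priors. Its atoms at $1/2$ are unchanged, and $\tilde\sigma_a=\sigma_a+t\xi_a$. Thus $\tilde\mu\ne\mu$, while all $K-1$ pairs $(\nu_w,m_w)$ agree. By Lemma 3.2, so do the curves. ∎
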